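# Exact Convexification of Parameter Estimation in Parameter-Affine Dynamic Models When the Averaged Noise Is Small

Claude

*Autonomous unpublished manuscript*

***Abstract*— Least-squares estimation of the parameters of a parameter-affine dynamic model from full state measurements is a nonconvex problem. Bonilla et al. approximate its solution by two convex problems, with an error of second order in the noise. Under weaker regularity assumptions and for sufficiently small noise, this paper shows that one strongly convex, nonquadratic problem returns the global solution exactly, without an initial guess. A quantitative threshold is obtained for bounded, persistently excited models whose state constraints are inactive along the true trajectory. It suffices that the integrals of the noise over time windows of at most unit length stay below $c\kappa^{-5/2}$. Here $1/\kappa$ is a lower bound on the singular values of the linearized dynamics, and $c$ does not depend on the horizon, the sampling period or the dimension. The exponent $5/2$ is optimal. For an Euler-discretized differential equation on a fixed interval under these conditions, independent centered noise of any finite variance is tolerated with probability tending to one as the sampling is refined.**

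## I. Introduction

Let $\bar x_0,\dots,\bar x_N\in\mathbb R^{n_x}$ be state measurements. The subject of this paper is the parameter estimation problem (PEP)

$$\min_{p,x_0,\dots,x_N}\ \frac12\sum_{k=0}^N|x_k-\bar x_k|^2 \tag{1}$$

subject to $x_k\in\mathbb X_k$, $p\in\mathbb P\subset\mathbb R^{n_p}$ and

$$x_{k+1}=x_k+hf_k(x_k,p),\qquad f_k(\xi,p)=\phi_k(\xi)+\Gamma_k(\xi)p. \tag{2}$$

The sets $\mathbb X_k$ and $\mathbb P$ are closed and convex, and $|\cdot|$ is the Euclidean norm or an operator norm induced by it. The sampling period is $h=1/n$ for an integer $1\le n\le N$, and the horizon is $T=Nh$. The case $n=1$ is the problem of [1], since a positive definite weight in (1) is removed by a linear change of state coordinates.

For sequences with at most $N+1$ terms, put

$$\langle u,v\rangle=\frac{\sum_k u_k^\top v_k}{N+1},\quad \|u\|^2=\langle u,u\rangle,\quad \|u\|_1=\frac{\sum_k|u_k|}{N+1},\quad \|u\|_\infty=\max_k|u_k|.$$

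Write $w=(x,p)$, $\|w\|^2=\|x\|^2+|p|^2$, $\mathbb W=\mathbb X_0\times\dots\times\mathbb X_N\times\mathbb P$ and $(Dx)_k=(x_{k+1}-x_k)/h$. With the residuals $g_k(w)=f_k(x_k,p)-(Dx)_k$, the PEP reads

$$\mathrm{PEP_{NL}}:\quad \min_{w\in\mathbb W}\ \tfrac12\|x-\bar x\|^2\quad\text{s.t.}\quad g(w)=0. \tag{3}$$

Bonilla et al. [1], see also [2], freeze the nonlinearities at the data, solve the resulting convex problem, and then solve a linearization of (3). If $e$ denotes the measurement error, their Theorem 1 places the result within $O(\|e\|^2)$ of the solution of (3), for a fixed $N$. One-step estimators for differential equations [3] likewise match least squares asymptotically. Tobenkin et al. [4] minimize convex upper bounds on the simulation error.

The closest exact results are semidefinite relaxations. Cifuentes [5] proves low-noise exactness for structured total least squares, which corresponds to models that are affine in the state as well. Cifuentes et al. [6] treat quadratically constrained problems, under further conditions when the cost is not strictly convex, as is the case in (3). These guarantees concern polynomial constraints and a Euclidean neighborhood of the noise-free data, for a problem of fixed size.

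This paper contributes:

1. one convex problem in the original variables which, for small noise and under assumptions implied by those of [1], replaces the second-order error by zero (Theorem 1);
2. for bounded and persistently excited models with inactive state constraints, a noise threshold that depends on $N$ and $h$ only through a conditioning constant $\kappa$ and that constrains only local sums of the noise (Theorem 2);
3. a proof that the dependence of this threshold on $\kappa$ is optimal (Theorem 3).

Several ingredients are known. Exact penalties are classical [7], and so is the use of a quadratic data term to offset a nonconvex penalty [8]. Quadratic penalties on the dynamics appear in [9], and integrated residuals in [10]. Convexity of the augmented Lagrangian near a solution is studied in [11], and convexity of the Lagrangian for small multipliers underlies [6]. The weighted estimate of Section IV adapts the Combes–Thomas argument [12] and is related to the decay of sensitivities in [13]. To my knowledge, the exact convex formulation of (3) and its sharp threshold are new.

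Section II constructs the convex problem, Section III states the results and Section IV proves them. Section V treats two model classes and the extremal example, and Section VI concludes.

## II. The Convex Approach

### A. The cost

Let $M$ be the moving average

$$(Mu)_k=h\sum_{j=k}^{k+n-1}u_j,\qquad 0\le k\le N-n.$$

Both $M$ and $M^\top$ have norm at most one in each of the three norms above, and $(MDx)_k=x_{k+n}-x_k$. For $n=1$, $M$ is the identity. Given $\mu,\rho>0$, define

$$F(w)=\tfrac12\|x-\bar x\|^2+\mu\|g(w)\|_1+\tfrac\rho2\|Mg(w)\|^2. \tag{4}$$

On the feasible set of (3), $F$ equals the least-squares cost. The last term supplies the curvature in $p$ that this cost lacks. The weight $\mu$ will be small enough to preserve convexity, yet larger than the multipliers generated by the noise.

### B. The domain

Let $\tilde x_k$ be the mean of the data over $\ell$ consecutive indices containing $k$. The proposed problem is

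$$\mathrm{PEP_{EX}}:\quad\min_{w\in\mathcal C}F(w),\qquad \mathcal C=\{w\in\mathbb W:\|x-\tilde x\|\le r\}. \tag{5}$$

The smoothed data only locate the domain, and no guess for $p$ is involved.

## III. Assessment of Solution Error

The derivative of $g$ is $g'(w)(d,q)=Jd+\Gamma(x)q$, where

$$J=A-D,\qquad (Ad)_k=\partial_\xi f_k(x_k,p)d_k,\qquad (\Gamma(x)q)_k=\Gamma_k(x_k)q.$$

The first two assumptions are those of [1].

- A1: The functions $\phi_k$ and $\Gamma_k$ are of class $C^2$.
- A2: There is $w^\circ=(x^\circ,p^\circ)\in\mathbb W$ with $g(w^\circ)=0$.
- A3: $\Gamma(x^\circ)$ has full column rank. There is $K$ such that each $w\in\mathbb W$ near $w^\circ$ lies within distance $K\|g(w)\|_1$ of the feasible set of (3).

Set $e=\bar x-x^\circ$, and let $J^\circ=A^\circ-D$ be the value of $J$ at $w^\circ$.

The distance bound in A3 holds whenever $x^\circ_k$ is interior to $\mathbb X_k$ for $k\ge1$: keep $x_0$ and $p$, and simulate (2). The hypotheses of [1] make all inequality constraints inactive [1, Corollary 1]. Their second-order condition, applied to directions $(0,q)$, gives the rank condition. They therefore imply A3, which also admits active constraints.

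*Lemma 1:* Let A1 hold, $L\ge1$ and $0<\gamma\le L$. Suppose that on a convex set $\mathcal B$, for all $(d,q)$,

$$\|g''(w)[(d,q),(d,q)]\|_1\le L\|d\|^2+2L\|d\||q|, \tag{6}$$

$$\|MJd\|\le3L\|d\|,\qquad \|Mg(w)\|_\infty\le3L, \tag{7}$$

$$\|M\Gamma(x)q\|\ge\gamma|q|. \tag{8}$$

If

$$25L^2\mu^2/\gamma^2\le\rho\le\mu/(12L), \tag{9}$$

then $F$ is strongly convex on $\mathcal B$ with modulus $\vartheta=\rho\gamma^2/4$, whatever the data.

*Proof:* Condition (9) implies $\mu L\le1/300$ and $\vartheta\le1/2$. The function $F$ is the maximum, over $\|\lambda\|_\infty\le\mu$, of

$$\tfrac12\|x-\bar x\|^2+\langle\lambda,g\rangle+\tfrac\rho2\|Mg\|^2.$$

The second derivative of this function along $(d,q)$ is

$$\|d\|^2+\rho\|MJd+M\Gamma(x)q\|^2+\langle\lambda+\rho M^\top Mg,\ g''[(d,q),(d,q)]\rangle.$$

Since $\|\lambda+\rho M^\top Mg\|_\infty\le5\mu/4$, this is at least

$$\|d\|^2+\rho\big(\tfrac12\gamma^2|q|^2-9L^2\|d\|^2\big)-\tfrac54\mu L\big(\|d\|^2+2\|d\||q|\big).$$

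By (9), $9L^2\rho\le\frac34\mu L$ and $\frac52\mu L\|d\||q|\le\frac14\|d\|^2+\vartheta|q|^2$. The second derivative is thus at least $\frac12\|d\|^2+\vartheta|q|^2$. A maximum of $\vartheta$-strongly convex functions is $\vartheta$-strongly convex. ∎

Parameter affinity is the reason why (6) contains no term in $|q|^2$.

*Theorem 1:* Assume A1–A3 and $n=1$. In (5), take $\ell=1$, $r=\mu$ and $\rho=\mu^{3/2}$, and add to $\mathcal C$ the constraint $\|g(\bar x,p)\|\le1$, which is convex in $p$. For every sufficiently small $\mu>0$ there is $\varepsilon>0$ with the following property. If $\|e\|\le\varepsilon$, then $\mathrm{PEP_{EX}}$ is strongly convex and its solution is the unique global solution of $\mathrm{PEP_{NL}}$.

The quantitative result uses constants $L\ge1$, $\gamma\in(0,L]$ and $\kappa\ge1$.

- B1: The sets $\mathbb X_k$ and $\mathbb P$ are compact. On $\mathbb X_k\times\mathbb P$, the norms of $\xi$, $f_k$, $\partial_\xi f_k$, $\partial^2_\xi f_k$, $\Gamma_k$ and $\partial_\xi\Gamma_k$ are at most $L$.
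- B2: $\mathbb X_k$ contains the ball of radius $1/L$ about $x_k^\circ$, and $\|M\Gamma(x^\circ)q\|\ge2\gamma|q|$ for all $q$.
- B3: $\|\lambda\|\le\kappa\|J^{\circ\top}\lambda\|$ for all $\lambda$.

The inequality in B2 expresses persistent excitation, and $p^\circ$ may lie on the boundary of $\mathbb P$. B3 is a quantitative linear independence condition, which is verified in Section V. Because $(MDx)_k=x_{k+n}-x_k$, B1 gives (6) and (7) on all of $\mathbb W$.

From now on, except in the proof of Theorem 1, the tuning is

$$\mu=\frac{\gamma^2}{300L^3},\qquad \rho=\frac{\mu}{12L},\qquad r=\frac{\gamma}{2L},\qquad \ell=\Big\lceil\frac{rn}{4L}\Big\rceil. \tag{10}$$

It satisfies (9) and does not involve $\kappa$.

Call $w\in\mathbb W$ *stationary* if there is $\lambda$ with $|\lambda_k|\le\mu$, $\lambda_k^\top g_k(w)=\mu|g_k(w)|$ and

$$\langle x-\bar x,x'-x\rangle+\langle\lambda+\rho M^\top Mg(w),\,g'(w)(w'-w)\rangle\ge0\quad\text{for all }w'\in\mathbb W. \tag{11}$$

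This is the usual first-order condition for $F$ on $\mathbb W$. It holds at every local minimizer. Conversely, a stationary point minimizes $F$ over any convex subset of $\mathbb W$ that contains it and on which $F$ is convex.

The next lemma is a certificate that requires no knowledge of the noise.

*Lemma 2:* Assume A1 and B1. A stationary point $\hat w$ that satisfies $g(\hat w)=0$ and (8) is the unique global solution of $\mathrm{PEP_{NL}}$.

*Proof:* Let $w=\hat w+(d,q)$ be feasible. Then $\Gamma(\hat x)q=g(\hat x,p)-g(x,p)$, so (7) and (8) give $\gamma|q|\le3L\|d\|$. Taylor's formula and (6) give $\|g'(\hat w)(d,q)\|_1\le\frac L2\|d\|^2+L\|d\||q|$. By (11), the cost of $w$ exceeds that of $\hat w$ by at least

$$\tfrac12\|d\|^2-\mu L\big(\tfrac12+3L/\gamma\big)\|d\|^2\ge\tfrac14\|d\|^2.$$

Finally, $d=0$ implies $q=0$. ∎

The size of the noise is measured by

$$\eta=\max\Big\{h\Big|\sum_{k\in I}e_k\Big| :\ I\text{ a set of at most }n\text{ consecutive indices}\Big\}. \tag{12}$$

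One always has $\eta\le\|e\|_\infty$, and $\eta$ can be much smaller when $n$ is large.

*Theorem 2:* Assume A1, A2 and B1–B3. There are $c,C>0$, depending only on $L$ and $\gamma$, such that

$$\eta\le c\,\kappa^{-5/2} \tag{13}$$

implies the following.

- (a) $\mathrm{PEP_{EX}}$ is strongly convex with modulus $\vartheta$.
- (b) Its solution $w^*$ is the only stationary point of $F$ in the whole of $\mathbb W$.
- (c) $w^*$ is the unique global solution of $\mathrm{PEP_{NL}}$. Moreover, $|p^*-p^\circ|\le C\eta$ and $\|x^*-x^\circ\|_\infty\le C\kappa^{3/2}\eta$.

*Theorem 3:* For $L=3$, $\gamma=1/4$, $n=1$ and arbitrarily large $\kappa$, there are a model satisfying A1, A2 and B1–B3, and data with $\eta\le78\,\kappa^{-5/2}$, for which $\mathrm{PEP_{NL}}$ has two global solutions with different parameters. Its solution set is then not that of any convex problem in $w$.

Unlike the two problems of [1], problem (5) is not a quadratic program. It can be solved by the standard prox-linear method [14]. Let $G=F-\mu\|g\|_1$, and define $w^+$ as the minimizer over $w'\in\mathcal C$ of

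$$G(w)+G'(w)(w'-w)+\mu\|g(w)+g'(w)(w'-w)\|_1+\|w'-w\|^2. \tag{14}$$

This is a second-order cone program when $\mathbb W$ is polyhedral.

*Corollary 1:* Under the hypotheses of Theorem 2, including (13), every $w\in\mathcal C$ satisfies

$$F(w^+)-F(w^*)\le(1-\vartheta/16)\big(F(w)-F(w^*)\big).$$

The rate depends only on $L$ and $\gamma$.

## IV. Proofs

### A. Proof of Theorem 1

Choose $\gamma,r_0>0$ such that (8) holds for $\|x-x^\circ\|\le2r_0$. For such $x$, the inequality $\|g(x,p)\|\le1$ implies $|p|\le P$ for some constant $P$. On the compact convex set

$$\mathcal B=\{w\in\mathbb W:\|x-x^\circ\|\le2r_0,\ |p|\le P\},$$

(6) and (7) hold for some $L\ge\max(1,\gamma)$. Fix $\mu\le r_0$ so small that $\rho=\mu^{3/2}$ satisfies (9). For $\|e\|\le\mu$ one has $\mathcal C\subset\mathcal B$, and Lemma 1 gives strong convexity.

Suppose that $w\in\mathbb W$ and $F(w)\le F(w^\circ)=\frac12\|e\|^2$. Then $\|x-\bar x\|\le\|e\|$ and $\|g(w)\|_1\le\|e\|^2/(2\mu)$. Consequently $\|x-x^\circ\|\le2\|e\|$ and

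$$\gamma|p-p^\circ|\le\|g(x,p)-g(x,p^\circ)\|=O(\|e\|).$$

For all small $e$, the set $\mathcal C$ contains a fixed neighborhood of $w^\circ$ in $\mathbb W$, and hence all such points $w$. The solution $\hat w$ of (5) is therefore the unique minimizer of $F$ on $\mathbb W$, and $\hat w\to w^\circ$ as $e\to0$.

Put $\delta=\|g(\hat w)\|_1$. By A3 there is a feasible $w'$ with $\|x'-\hat x\|\le K\delta$, so

$$0\le F(w')-F(\hat w)\le\delta\big(K\|e\|+\tfrac12K^2\delta-\mu\big).$$

The bracket is negative for small $e$, which forces $\delta=0$. Since $F$ equals the cost of (3) on the feasible set, $\hat w$ is the unique global solution of (3). ∎

### B. Proof of Theorem 2

Below, $C$ denotes constants that depend only on $L$ and $\gamma$, and $c$ is decreased finitely many times. Note that $\eta\le c$. A point of $\mathbb W$ is written as $w=w^\circ+(d,q)$.

*Step 1: Convexity.* Let $\mathcal B=\{w\in\mathbb W:\|d\|\le2r\}$. On this set, B1 and B2 give

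$$\|M\Gamma(x)q'\|\ge(2\gamma-2rL)|q'|=\gamma|q'|\quad\text{for all }q'.$$

Lemma 1 thus applies on $\mathcal B$. Since $\|Dx^\circ\|_\infty\le L$ and $\ell\le n$,

$$\|\tilde x-x^\circ\|_\infty\le L(\ell-1)h+\frac{\eta}{\ell h}\le\frac r4+\frac{4L\eta}{r}\le\frac r2.$$

Hence

$$\{w\in\mathbb W:\|d\|\le r/4\}\subset\mathcal C\subset\mathcal B, \tag{15}$$

which proves (a).

*Step 2: The oscillating part of the noise is moved into the multiplier.* Partition $\{0,\dots,N\}$ into blocks of between $n$ and $2n$ consecutive indices. Let $s_k$ be the mean of $e$ on the block of $k$, and set

$$v_k=-h\sum_{j\le k}(e_j-s_j),\qquad 0\le k<N.$$

One has $(D^\top v)_k=(v_{k-1}-v_k)/h$ with $v_{-1}=v_N=0$. Complete blocks contribute nothing to $v_k$, so (12) yields

$$e=s+D^\top v,\qquad \|s\|_\infty\le2\eta,\qquad \|v\|_\infty\le6\eta.$$

Let $w$ be any stationary point, with multiplier $\lambda$, and evaluate $g$, $A$ and $J$ at $w$. Define

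$$\Lambda=\lambda+\rho M^\top Mg+v,\qquad b=s+A^\top v.$$

Then $e=b-J^\top v$ and $\|b\|_\infty\le8L\eta$. Both $\rho M^\top Mg$ and $v$ are bounded by $\mu/4$, so

$$|\Lambda_k|\le2\mu,\qquad \Lambda_k^\top g_k\ge\tfrac\mu2|g_k|. \tag{16}$$

Condition (11) becomes

$$\langle d-b+J^\top\Lambda,\ x'-x\rangle+\langle\Lambda-v,\ \Gamma(x)(p'-p)\rangle\ge0\quad\text{for all }w'\in\mathbb W. \tag{17}$$

Expanding $f_k(x_k^\circ,p)$ about $x_k$ and using $g(x^\circ,p)=\Gamma(x^\circ)q$ gives

$$Jd=g-\Gamma(x^\circ)q+R,\qquad |R_k|\le\tfrac L2|d_k|^2. \tag{18}$$

*Step 3: Every stationary point is close to $w^\circ$ in the mean.* Take $w'=w^\circ$ in (17). By (16), (18) and $|\Gamma_k(x_k)-\Gamma_k(x_k^\circ)|\le L|d_k|$,

$$\|d\|^2+\tfrac\mu2\|g\|_1\le\mu L\|d\|^2+2\mu L\|d\||q|+8L\eta(\|d\|+|q|). \tag{19}$$

Next, B2 and (7) give

$$2\gamma|q|\le\|Mg(x^\circ,p)\|\le\|Mg\|+3L\|d\|,\qquad \|Mg\|^2\le3L\|g\|_1.$$

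Squaring the first inequality and multiplying by $\rho=\mu/(12L)$ yields

$$4\rho\gamma^2|q|^2\le\tfrac\mu2\|g\|_1+\tfrac32\mu L\|d\|^2.$$

Insert this in (19), and use $\mu L\le1/300$ together with $2\mu L\|d\||q|\le\frac14\|d\|^2+\rho\gamma^2|q|^2$, which follows from (9). The result is

$$\tfrac12\|d\|^2+3\rho\gamma^2|q|^2\le8L\eta(\|d\|+|q|).$$

Therefore

$$\|d\|+|q|\le C\eta. \tag{20}$$

By (15), every stationary point lies in $\mathcal C$. One exists because $\mathbb W$ is compact, and strong convexity makes it unique. This proves (b), and shows that $w^*$ is the unique minimizer of $F$ on $\mathbb W$.

*Step 4: If $\|d\|_\infty<1/L$, then $g=0$ and $\|d\|_\infty\le C\kappa^{3/2}\eta$.* In this case every $x_k$ is interior to $\mathbb X_k$, and (17) gives

$$J^\top\Lambda=b-d. \tag{21}$$

Put $\epsilon=8L\eta+L|q|$, so that $\epsilon\le C\eta$. The $k$th block of $A-A^\circ$ has norm at most $L(|d_k|+|q|)$. Thus (16) and (21) imply

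$$|(J^{\circ\top}\Lambda)_k|\le2|d_k|+\epsilon. \tag{22}$$

Fix an index $j$ and introduce

$$\alpha=\frac1{32\kappa},\qquad \omega_k=\theta_k^2=\exp(-\alpha h|k-j|),\qquad \|u\|_\omega^2=h\sum_k\omega_k|u_k|^2.$$

These weights satisfy

$$h\sum_k\omega_k\le\frac3\alpha,\qquad |\theta_k-\theta_{k-1}|\le\alpha h\theta_{k-1},\qquad |\omega_{k+1}-\omega_k|\le2\alpha h\theta_k\theta_{k+1}.$$

Write $X=\|d\|_\omega$, $Y=\|\Lambda\|_\omega$ and $E=\epsilon\sqrt{3/\alpha}$. A sequence bounded by $\epsilon$ has weighted norm at most $E$.

With the convention $\Lambda_{-1}=0$,

$$\big(J^{\circ\top}(\theta\Lambda)\big)_k=\theta_k(J^{\circ\top}\Lambda)_k+h^{-1}(\theta_k-\theta_{k-1})\Lambda_{k-1}.$$

Applying B3 to $\theta\Lambda$ and using (22) gives $Y\le\kappa(2X+E+\alpha Y)$. Hence

$$Y\le2\kappa(2X+E). \tag{23}$$

Now multiply (21) by $h\omega_kd_k$ and sum over $k$. Use the identity

$$\big(J(\omega d)\big)_k=\omega_k(Jd)_k-h^{-1}(\omega_{k+1}-\omega_k)d_{k+1}$$

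and substitute (18). The terms $\omega_k\Lambda_k^\top g_k$ are nonnegative by (16) and can be dropped. What remains is

$$X^2\le EX+EY+\mu LX^2+2\alpha XY.$$

With (23) and $\mu L\le1/2$, this gives $X^2\le21\kappa EX+8\kappa E^2$. It follows that $X\le22\kappa E$ and $Y\le90\kappa^2E$. Since $E\le C\kappa^{1/2}\eta$,

$$X\le C\kappa^{3/2}\eta,\qquad Y\le C\kappa^{5/2}\eta. \tag{24}$$

To obtain pointwise bounds, let $u$ be $d$ or $\Lambda$, and choose a set $I$ of $n$ consecutive indices of $u$ that contains $j$. Then $h|I|=1$ and $\omega_k\ge1/4$ on $I$, so

$$|u_j|\le h\sum_{k\in I}|u_k|+\sum_{k,k+1\in I}|u_{k+1}-u_k|\le2\|u\|_\omega+2\|Du\|_\omega. \tag{25}$$

By (22), $|(D\Lambda)_k|\le2|d_{k+1}|+\epsilon+L|\Lambda_{k+1}|$. Hence $\|D\Lambda\|_\omega\le2(2X+E+LY)$. As $j$ is arbitrary, (24) and (25) give

$$\|\Lambda\|_\infty\le C\kappa^{5/2}\eta<\mu/2$$

for small $c$. By (16), $g_k\ne0$ would require $|\Lambda_k|\ge\mu/2$. Therefore $g=0$.

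Both $w$ and $w^\circ$ now satisfy (2), so $|(Dd)_k|\le L|d_k|+L|q|$. A second application of (25) gives $\|d\|_\infty\le C\kappa^{3/2}\eta$. For small $c$, this is at most $1/(2L)$.

*Step 5: The state constraints are inactive.* For $t\in[0,1]$, replace the data by $x^\circ+te$. The preceding steps apply, since $\eta$ is replaced by $t\eta$. The stationary point $w^\circ+(d^t,q^t)$ is the unique minimizer of a jointly continuous function over the compact set $\mathbb W$, so it depends continuously on $t$.

One has $d^0=0$, and by Step 4 the quantity $\|d^t\|_\infty$ never lies in $(1/(2L),1/L)$. Hence $\|d^1\|_\infty\le1/(2L)$, and Step 4 applies to $w^*$. The unique minimizer of $F$ on $\mathbb W$ is thus feasible for (3), and so it is the unique global solution of (3). The bounds in (c) are (20) and Step 4. ∎

### C. Proof of Corollary 1

By (6), (7) and B1, the first three terms of (14) differ from $F(w')$ by at most $\frac12(1+4\mu L)\|w'-w\|^2\le\|w'-w\|^2$. Hence

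$$F(w^+)\le F(w')+2\|w'-w\|^2\quad\text{for all }w'\in\mathcal C.$$

Let $\Delta=F(w)-F(w^*)$, so that $\|w-w^*\|^2\le2\Delta/\vartheta$. The choice $w'=w+t(w^*-w)$ gives $F(w^+)\le F(w)-t\Delta+4t^2\Delta/\vartheta$. Take $t=\vartheta/8$. ∎

## V. Case Studies

Assumption B3 holds whenever $J^\circ$ has a right inverse of norm at most $\kappa$. One right inverse maps $u$ to

$$d_k=-h\sum_{j<k}\Psi_{k,j+1}u_j, \tag{26}$$

where $\Psi_{k,j}$ is the transition matrix of (2) linearized along $w^\circ$.

For random noise, split the indices into at most $T+1$ consecutive blocks of length $n$, the last one possibly shorter. Each sum in (12) is a signed sum of at most three initial partial sums of blocks. If the $e_k$ are independent and centered with $\mathbb E|e_k|^2\le\sigma^2$, Kolmogorov's inequality gives

$$\Pr(\eta>t)\le9(T+1)\sigma^2h/t^2. \tag{27}$$

For Gaussian noise with covariance $\sigma^2I$, the maximal inequality applied to each coordinate gives

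$$\Pr(\eta>t)\le2n_x(T+1)\exp\big(-t^2/(18n_x\sigma^2h)\big). \tag{28}$$

### A. Stable models over long horizons

Suppose that B1 and B2 hold with fixed constants and that $|\Psi_{k,j}|\le K_0\exp(-ah(k-j))$ for $k\ge j$. Schur's test applied to (26) gives B3 with $\kappa=K_0(1+1/a)$, for all $N$ and $h$.

Problem (5) is then exact for every error sequence below a fixed amplitude, however long the record is. The Euclidean norm of such a perturbation may grow like $\sqrt N$. For Gaussian noise, (28) shows that exactness holds with high probability when $\sigma^2h\log(T+1)$ is small.

### B. Densely sampled differential equations

Let $\xi(t)$ solve $\dot\xi=\phi(\xi)+\Gamma(\xi)p^\circ$ on a fixed interval, with $\phi$ and $\Gamma$ of class $C^2$. Assume that $\xi$ stays in the interior of a compact convex state set, that $\mathbb P\ni p^\circ$ is compact and convex, and that

$$\int\Gamma(\xi(t))^\top\Gamma(\xi(t))\,dt\succ0.$$

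For the Lotka–Volterra equations with positive parameters, the last condition holds on every positive trajectory other than the equilibrium, because neither population is constant.

Choose the time unit so that $T$ is an integer, and so short that the averages of $\Gamma(\xi(t))$ over unit windows still have a positive definite Gramian. This is possible by uniform continuity. Let (2) be the Euler discretization, and let $x^\circ$ be its trajectory from $\xi(0)$ with parameter $p^\circ$. Then $x_k^\circ=\xi(kh)+O(h)$, so B1 and B2 hold for all small $h$ with fixed constants. By (26), B3 holds with $\kappa=T\exp(LT)$, without any stability assumption.

Let the data be $\xi(kh)$ plus independent centered noise of variance at most $\sigma^2$. The discretization error adds $O(h)$ to $\eta$. By (27), problem (5) returns the global solution of (3) with probability $1-O(\sigma^2h)$ as $h\to0$. Here $\sigma$ is arbitrary and $\|e\|$ need not tend to zero, so a bound of order $\|e\|^2$ would not show convergence.

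### C. The extremal example: proof of Theorem 3

Let $i\ge1$, $m=4^i$, $N=i+1+m+m^3$ and $n=1$. The state is $(y,z)$, the parameter is $(p_1,p_2)$, all constraint sets are $[-1,1]^2$, and $w^\circ=0$. The dynamics are

$$y_1=y_0+p_2,\qquad y_{k+1}=p_2\quad(k\ge1),$$

$$z_{k+1}=\begin{cases}y_0^2,&k=0,\\ 2z_k,&1\le k\le i,\\ z_k+p_1,&i<k\le i+m,\\ p_1,&k>i+m.\end{cases}$$

B1 holds with $L=3$. B2 holds with $\gamma=1/4$, because

$$\|\Gamma(0)q\|^2=\frac{(N-i-1)q_1^2+Nq_2^2}{N+1}\ge\frac{|q|^2}{4}.$$

The right inverse (26) splits into a part that is minus a shift and one block mapping the $z$-components of $u_0,\dots,u_{i+m}$ to $z_1,\dots,z_{i+m+1}$. This block has at most $2m$ rows, and the entries of its column $j$ are bounded by $2^{\max(i-j,0)}$. Its squared Frobenius norm is at most $2m(4m/3+m)\le9m^2$. Thus B3 holds with $\kappa=3m$.

Let the last $m^3$ measurements of $z$ equal $-\delta$, where $\delta=5m^{-5/2}$, and let all other measurements be zero. Then $\eta=\delta\le78\kappa^{-5/2}$.

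For a given $y_0$, the optimal values of $z_0$ and $p_2$ are $0$ and $-y_0/N$, and they respect the constraints. With $t=y_0^2$, the remaining sum of squares is

$$V(t,p_1)=\Big(2-\frac1N\Big)t+\frac{m-1}{3}t^2+\sum_{l=0}^m(\sqrt m\,t+lp_1)^2+m^3(p_1+\delta)^2.$$

Since $\sum_{l\le m}l^2\le m^3$, the minimizer $\hat p_1$ of $V(0,\cdot)$ lies in $[-\delta,-\delta/2]$. No constraint is active there, as $m\delta<1$. Moreover,

$$\partial_tV(0,\hat p_1)\le2+\sqrt m\,m(m+1)\hat p_1\le2-\tfrac12\delta m^{5/2}<0.$$

Every global solution therefore has $y_0\ne0$ and $p_2\ne0$, and one exists by compactness. The reflection $(y,p_2)\mapsto(-y,-p_2)$ maps it to a second global solution. Their midpoint has $y_0=0$ and is not a solution, so the solution set is not convex. ∎

## VI. Conclusion

For small noise, the second-order error of the two-step method of [1] can be removed entirely by solving one strongly convex problem. Under B1–B3, exactness requires only that local sums of the noise stay below $c\kappa^{-5/2}$. The exponent cannot be improved, because at a constant multiple of this level the estimation problem itself may have a nonconvex solution set.

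The results need full state measurements and a positive definite weight. The tuning (10) requires the bounds $L$ and $\gamma$, its numerical constants are conservative, and no numerical experiments are reported. A uniform threshold with active state constraints, or with unmeasured states, is left open.
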